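\documentclass[10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{lem}[prp]{Lemma}
\newtheorem{cor}[prp]{Corollary}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\gamma_{\rm ran}}
\newcommand{\gd}{\gamma_{\rm det}}
\newcommand{\Gr}{\Gamma_{\rm ran}}
\newcommand{\Gd}{\Gamma_{\rm det}}

\begin{document}
\title{Minimax dual control --- The price of unknown input directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear plant with measured state has a known state matrix and an unknown input matrix. The latter belongs to a bounded set that is invariant under orthogonal changes of the $m$ input coordinates. For every such plant, the logarithm of the optimal mean-square $\ell_2$-gain is determined by linear-quadratic problems with known parameters, up to a factor $O(\log^2 2m)$ and terms logarithmic in $m$ and the matrix norms. The decisive quantity is the cost of running the plant for $k$ steps with the best $k$ input directions. No common Lyapunov function is assumed.

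Explicit laws are then derived for fully actuated plants of order $n$ with bounded norms. After a polynomially small Gaussian perturbation of any state matrix, the optimal gain is at most $\exp O(\sqrt{n\log n})$ with high probability. Topological entropy of order $n$ forces a gain of $\exp\Omega(\sqrt n)$ for randomized controllers and $\exp\Omega(n)$ for deterministic ones. For normal state matrices, a formula in the eigenvalues gives the logarithm of the gain up to polylogarithmic factors and terms.
\end{abstract}

\section{Introduction}

A controller that does not know how its inputs act must use them both to learn and to regulate. This is the dual control problem of Feldbaum \cite{feldbaum}. Its worst-case version asks for the smallest $\ell_2$-gain that one controller can guarantee over a set of plants \cite{cusumano,vinnicombe,rantzer21,rantzer25}. Rantzer \cite{rantzer26} recently gave an explicit randomized controller for a known $A$-matrix and an unknown $B$-vector, assuming that $|x|^2$ is a Lyapunov function for all plants in the set. Multiple inputs and the removal of that assumption were posed as open problems.

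The known results for many inputs are discouraging. With both matrices unknown, fully actuated plants of order $n$ admit the gain $\exp O(n\log n)$ \cite{ghai}. A cost of $\exp\Omega(n)$ is unavoidable when $A$ is an unknown Gaussian matrix, even with randomization \cite{chenhazan}. Under spectral assumptions, stabilization is cheaper if few modes are unstable \cite{hu}. None of these results tells what the optimal gain is for a given $A$.

This paper answers that question on a logarithmic scale, for every $A$ and every bounded set of input matrices that is invariant under orthogonal changes of input coordinates. In $k$ steps, a controller can try only $k$ input directions. It therefore cannot do much better than a fully informed controller that must select $k$ directions before it sees the state. Theorem~\ref{thm:main} shows that this obstruction and the cost of controlling the known plant are the only ones, up to a factor $O(\log^2 2m)$ in the exponent. The comparison is independent of the state dimension.

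For fully actuated plants with bounded norms, it turns out that exponential growth in $n$ is exceptional. It requires an unstable mode that is nearly repeated a number of times proportional to $n$. For the Gaussian matrices of \cite{chenhazan}, with $A$ known and $B$ unknown, the optimal gain is $\exp(n^{1/2+o(1)})$, and randomization is needed to attain it.

The results concern growth rates. The Bellman equation is not solved, and the constants are large and have not been optimized.

Several tools are borrowed. Large probing inputs combined with restarts appear in \cite{ghai}, and rotation invariance is used for lower bounds in \cite{chenhazan}. Covering a set separately for each level of small-ball probability is a method from random matrix theory \cite{rudelson}. Exponents of the form $n/k$ are known for control with $k$ actuators \cite{pasqualetti,ranmilo} and for random block Krylov matrices generated by symmetric matrices \cite{peng,krylov}. Lemma~\ref{lem:hautus} is a relative of the latter results that permits non-normal matrices and repeated eigenvalues.

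\section{Notation and Preliminaries}
\label{sec:notation}

For a vector, matrix or sequence, $|\cdot|$ is the square root of the sum of the squared moduli of all entries. The operator norm is $\|\cdot\|$, singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $|x|_P^2=x^\top Px$. The $m\times k$ matrices with orthonormal columns form the set $\mathcal V_k$. The letter $C$ stands for positive absolute constants and $C_\rho$ for positive constants that depend only on $\rho$.

The plant is
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad B\in\mathcal B\subset\R^{n\times m}.
\end{align}
Throughout, $\mathcal B$ is non-empty and $\rho\ge2$ bounds $\|A\|$ and all $\|B\|$. We call $\mathcal B$ \emph{invariant} if $BU\in\mathcal B$ whenever $B\in\mathcal B$ and $U$ is orthogonal. For $m=1$ this is the sign symmetry of the set in \cite{rantzer26}. We call $\mathcal B$ \emph{fully actuated} if $m=n$ and $BB^\top\succeq I$ for all $B\in\mathcal B$.

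A controller computes $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed. The disturbance $w_t$ may depend on $B$ and on all states and inputs up to and including time $t$. The controller has gain $\gamma$ if
\begin{align}
\E\sum_{t=0}^N\left(|x_t|^2+|u_t|^2\right)\le\gamma^2\,\E\sum_{t=0}^N|w_t|^2
\label{eqn:gain}
\end{align}
for all $N$, all $B\in\mathcal B$ and all such disturbances. The infimal gain is denoted $\gr$. The infimum over deterministic controllers is $\gd$.

For $G\in\R^{n\times k}$, define the Riccati matrix $P_T(G)$ and the number $c_T(G)$ by
\begin{align*}
|x_0|^2_{P_T(G)}=\min_v\Big\{\sum_{t=0}^T|x_t|^2+\sum_{t=0}^{T-1}|v_t|^2\;:\;x_{t+1}=Ax_t+Gv_t\Big\},\qquad c_T(G)=\|P_T(G)\|^{1/2}.
\end{align*}
Both are non-decreasing in $T$, and we put $c_\infty=\sup_Tc_T$. Concatenating inputs, using zero input and using the input $Rv$ give, respectively,
\begin{align}
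c_{T+T'}(G)\le c_T(G)c_{T'}(G),\qquad 1\le c_T(G)\le c_T(0)\le\rho^{2T},\qquad c_T(G)\le\max\{1,\|R\|\}\,c_T(GR).
\label{eqn:basic}
\end{align}

For a finitely supported sequence $p=(p_0,p_1,\dots)$ in $\mathbb C^n$, let $Sp=(p_1,p_2,\dots)$ and
\begin{align*}
[p]_G^2:=|p-A^\top Sp|^2+|G^\top Sp|^2 .
\end{align*}
Matrices act on sequences term by term, and a sequence is identified with the matrix that has its terms as columns.

\begin{lem}
{\it $c_T(G)$ is the maximum of $|p_0|/[p]_G$ over non-zero sequences supported in $\{0,\dots,T\}$, and a real sequence attains it. Every such sequence satisfies $|p|\le\sqrt{T+1}\,c_T(G)[p]_G$.}
\label{lem:dual}
\end{lem}

\begin{pf}
The map $\mathcal L(x,v)=(x_0,\,x_1-Ax_0-Gv_0,\dots,x_T-Ax_{T-1}-Gv_{T-1})$ is onto, and $|\mathcal L^\top p|=[p]_G$. The least norm of a solution to $\mathcal L(x,v)=(\xi,0,\dots,0)$ is therefore $\max_p p_0^\top\xi/[p]_G$. Maximize over unit vectors $\xi$. Complex sequences are handled by splitting them into real and imaginary parts. The last claim follows from $[S^tp]_G\le[p]_G$.
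\end{pf}

For $0<\epsilon\le1$, every subset of the unit ball in $\R^d$ contains an $\epsilon$-net with at most $(3/\epsilon)^d$ points. A matrix is called \emph{Gaussian} if its entries are independent and standard normal. If $V\in\R^{m\times k}$ is Gaussian with $k\le m$, and $Y$ is a fixed real matrix, then
\begin{align}
\Pr\{|V^\top Y|\le\epsilon\}\le\prod_l\min\{1,\epsilon/\sigma_l(Y)\}^k,\qquad
\Pr\{\|V\|>\kappa\}\le\kappa^{-m}\quad\text{for }\kappa\ge8m.
\label{eqn:gauss}
\end{align}
The first bound follows from rotation invariance, since the normal density is below $1/2$. The second is Markov's inequality with $\E\exp(|V|^2/4)=2^{mk/2}$.

\section{Main results}

The following quantities involve no learning and no disturbances:
\begin{align*}
\Gamma_\infty:=\sup_{B\in\mathcal B}c_\infty(B),\qquad
\Gr:=\max\Big\{\Gamma_\infty,\;\sup_{B\in\mathcal B}\,\max_{1\le k\le m}\,\min_{V\in\mathcal V_k}c_k(BV)\Big\},\qquad
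\Gd:=\max\big\{\Gamma_\infty,\;c_{\lfloor m/2\rfloor}(0)\big\}.
\end{align*}

\begin{thm}
{\it For every $A$ and every invariant $\mathcal B$ with norms bounded by $\rho$,
\begin{align}
\frac{\Gr}{2m}\le\gr\le(m\rho\,\Gr)^{C\log^2 2m},\qquad\qquad
\Gd\le\gd\le(m\rho\,\Gd)^C .
\end{align}
The upper bounds hold also without invariance.}
\label{thm:main}
\end{thm}

\medskip
Thus a deterministic controller must accept about $m/2$ steps of open loop growth. A randomized one competes with the best choice of input directions.

To describe the dependence on $A$, let $\lambda_1,\dots,\lambda_n$ be its eigenvalues and let $H=\sum_i\log^+|\lambda_i|$ be its topological entropy. For complex $z$ and $0<\delta\le1$, let $\mu(z,\delta)$ count the singular values of $zI-A$ below $\delta$. This is the largest geometric multiplicity that $z$ can acquire under a complex perturbation of norm less than $\delta$.

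\begin{thm}[Square root law]
{\it Let $\mathcal B$ be invariant and fully actuated.

(a) If $h\ge0$ and $\mu(z,\delta)\le\mu$ for all $|z|\ge e^h$, then
\begin{align*}
\log\gr\le C_\rho\left(hn+\mu+\sqrt{n\log(2n/\delta)}\right).
\end{align*}

(b) For all $|z|>1$ and $0<\delta\le1$, we have $\gr\ge\min\{|z|^{\mu(z,\delta)-1},1/\delta\}/(2n^2)$.

(c) The entropy gives the lower bounds
\begin{align*}
\log\gr\ge \frac{H^{3/2}}{C_\rho n}-C_\rho\log2n,\qquad\qquad\log\gd\ge\frac{\lfloor n/2\rfloor}{n}H.
\end{align*}}
\label{thm:root}
\end{thm}

\begin{cor}
{\it Let $\mathcal B$ be invariant and fully actuated.

(a) Let $A=A_0+\tau\Delta$, where $A_0$ is arbitrary, $\Delta$ is Gaussian and $0<\tau\le1$. With probability at least $1-1/n$, either $\|A\|>\rho$ or $\log\gr\le C_\rho\sqrt{n\log(2n/\tau)}$.

(b) For a sequence of plants with $n\to\infty$ and $\rho$ fixed, $\limsup n^{-1}\log\gr>0$ if and only if there is an $\epsilon>0$ such that, for infinitely many $n$, some $|z|\ge e^\epsilon$ has $\mu(z,e^{-\epsilon n})\ge\epsilon n$.}
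\label{cor:generic}
\end{cor}

\medskip
For normal matrices the intermediate growth rates can also be identified. Given $|z|>1$ and $0<\theta\le1/2$, define
\begin{align*}
D(z,\theta)&:=\{\lambda:|\lambda-z|\le\theta(|z|-1)\},\qquad H(z,\theta):=\sum_{\lambda_i\in D(z,\theta)}\log|\lambda_i|,\\
\Lambda&:=\sup_{z,\theta}\;\min\left\{H(z,\theta),\sqrt{H(z,\theta)\log(1/\theta)}\right\}.
\end{align*}
An exponentially tight cluster of eigenvalues contributes its full entropy to $\Lambda$. A loose cluster contributes about the square root.

\begin{thm}[Entropy formula]
{\it If $A$ is normal and $\mathcal B$ is invariant and fully actuated, then
\begin{align*}
\Lambda/C_\rho-C_\rho\log2n\;\le\;\log\gr\;\le\;C_\rho(1+\Lambda)\log^3 2n .
\end{align*}}
\label{thm:normal}
\end{thm}

All upper bounds come from one controller. It regulates by certainty equivalence in the directions it has learnt, while it probes a larger set of directions.

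\begin{thm}[The dual controller]
{\it Let $V_j\in\R^{m\times k_j}$, $j=1,\dots,s$, be random matrices of fixed sizes with $1\le k_j\le m$, and put $k_{s+1}=\infty$. Let $K\ge\max\{m,\rho\}$ and $\Theta:=c_{k_1}(0)^6K^{250s}$. Suppose that for each $B\in\mathcal B$, with probability at least $1-1/\Theta$,
\begin{align}
\|V_j\|\le K\quad\text{and}\quad c_{k_{j+1}}(BV_j)\le K\qquad\text{for }j=1,\dots,s.
\label{eqn:good}
\end{align}
Then there is a controller with gain $\Theta$. It is deterministic if the $V_j$ are.}
\label{thm:controller}
\end{thm}

\medskip
\begin{pf}
Put
\begin{align*}
L=K^{17},\qquad L_0=4c_{k_1}(0)^3,\qquad d_0=L^{3s},\qquad d_j=L_0L^{3s+2j-1}\ (j\ge1),\qquad M=L_0L^{5s+2}.
\end{align*}
Since $K\ge2$, we have $L\ge256K^9$ and $18\rho^2M^2\le\Theta$.

\smallskip\noindent\textbf{Step 1 (One trial).}
A trial at scale $\beta>0$ starts from a state of norm at most $\beta$ and draws $V_1,\dots,V_s$. It runs through phases $j=0,\dots,s$, where phase $j$ lasts $k_{j+1}$ steps. In step $i$ of phase $j$ it proposes an input and records one column of an estimate:
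\begin{align}
u_t=V_jv_t+\beta d_jV_{j+1}\mathbf e_i,\qquad\qquad
\hat G_{j+1}\mathbf e_i=\frac{x_{t+1}-Ax_t-\hat G_jv_t}{\beta d_j}.
\label{eqn:law}
\end{align}
Here $\mathbf e_i$ is the $i$th coordinate vector, and $v_t$ is the optimal linear-quadratic feedback for the model $(A,\hat G_j)$ over the length of the phase. The terms with $v_t$ are absent in phase $0$. Phase $s$ has no probing and no estimation, and uses $v_t=0$ if $c_\infty(\hat G_s)=\infty$.

We claim the following. If \eqref{eqn:good} holds and the disturbances in the trial before time $t$ have norm at most $\beta$, then its states and inputs through time $t$ have norm at most $M\beta$.

By causality and homogeneity we may take $\beta=1$ and $|w|\le1$ over the whole trial. Let $G_j=BV_j$ and $\varepsilon_j=\|\hat G_j-G_j\|$. Let $X_j$ be the norm of $(x,v)$ in phase $j$, including the final state. We show by induction that
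\begin{align*}
X_{j-1}\le d_j,\qquad\varepsilon_j\le L^{3(j-1-s)},\qquad j=1,\dots,s .
\end{align*}
Since $|G_{j+1}|\le K^3$, probing and $w$ together form a disturbance of norm at most $K^3d_j+1$ in phase $j$. Lemma~\ref{lem:lq} in the Appendix, with $G=G'=0$, gives $X_0\le L_0(K^3d_0+2)\le d_1$. Also $\varepsilon_1\le1/d_0$.

Assume the two bounds for some $j\le s$. Then $\varepsilon_j\le1/L$, so Lemma~\ref{lem:lq} gives $c_{k_{j+1}}(\hat G_j)\le4K^3$. A second application, with $G=\hat G_j$ and $G'=G_j$, gives
\begin{align*}
X_j\le256K^9(d_j+K^3d_j+1)\le L^2d_j=d_{j+1}.
\end{align*}
For $j<s$, the columns of $\hat G_{j+1}-G_{j+1}$ are $((G_j-\hat G_j)v_t+w_t)/d_j$. Hence
\begin{align*}
\varepsilon_{j+1}\le(\varepsilon_jX_j+1)/d_j\le L^2\varepsilon_j+L^{-3s}\le L^{3(j-s)} .
\end{align*}
This completes the induction and also gives $X_s\le d_{s+1}$. By \eqref{eqn:law}, the norm of $(x,u)$ in phase $j$ is at most $3K^2d_{j+1}$. These numbers add up to at most $6K^2d_{s+1}\le M$, which proves the claim.

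\smallskip\noindent\textbf{Step 2 (Restarts).}
The controller applies zero input until the first non-zero state appears. The norm of that state is the scale $\beta_1$ of the first trial. Trial $i$ is abandoned at the first time $t$ when its states and proposed inputs, including $(x_t,u_t)$, exceed $M\beta_i$ in norm. That input is discarded. A new trial starts at the same time, with an independent draw and scale $\beta_{i+1}=\max\{\beta_i,|x_t|\}$. A trial satisfying \eqref{eqn:good} lasts at least one step, so almost surely only finitely many trials start at any one time.

Fix $B$, $N$ and a disturbance with $W:=\E\sum_{t\le N}|w_t|^2<\infty$. Set $\beta_i=0$ for trials not started by time $N$. Let $\omega_i$ be the norm of the disturbances acting in trial $i$ up to time $N$, and let $\chi_i$ be the indicator that its draw violates \eqref{eqn:good}.

If trial $i$ is abandoned by time $N$, the plant equation gives $\beta_{i+1}\le2\rho M\beta_i+\omega_i$. Moreover, Step~1 shows that $\omega_i>\beta_i$ or $\chi_i=1$. In all cases, therefore,
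\begin{align*}
\beta_{i+1}^2\le9\rho^2M^2(\omega_i^2+\chi_i\beta_i^2).
\end{align*}
The scale $\beta_i$ is determined by earlier draws, so it is independent of $\chi_i$. Thus
\begin{align*}
\E\beta_{i+1}^2\le9\rho^2M^2\,\E\omega_i^2+\tfrac12\E\beta_i^2 .
\end{align*}
Since $\beta_1$ is the norm of a disturbance that precedes all trials, $\E\beta_1^2+\sum_i\E\omega_i^2\le W$. Summation gives $\sum_i\E\beta_i^2\le18\rho^2M^2W$. The left side of \eqref{eqn:gain} is at most $M^2\sum_i\E\beta_i^2\le\Theta^2W$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
\textbf{Lower bounds.} Consider a controller with finite gain $\gamma$. Taking $w=0$ shows that $u_0=0$ almost surely. Now let $w_0=\xi$ be a unit vector and let all later disturbances vanish. Then $x_1=\xi$ and the expected total cost is at most $\gamma^2$. Hence $\gamma\ge\Gamma_\infty$.

Fix $B\in\mathcal B$ and $1\le k\le m$, and let the plant have input matrix $BU$ with $U$ orthogonal. Apply the Gram--Schmidt process to $u_1,\dots,u_k$, adding a new direction by a fixed rule whenever an input is linearly dependent on the earlier directions. This gives orthonormal $q_1,\dots,q_k$ with $u_t\in{\rm span}\{q_1,\dots,q_t\}$. Each $q_t$ is a function of the seed and of $Uq_1,\dots,Uq_{t-1}$. With $V=U[q_1\cdots q_k]$, we have $BUu_t=BVv_t$ for some $v_t$ with $|v_t|=|u_t|$. The cost is therefore at least $|\xi|^2_{P_k(BV)}$.

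For a deterministic controller, every $V\in\mathcal V_k$ can occur. To see this, run the controller, declare $Uq_t=V\mathbf e_t$ as each $q_t$ appears, and extend $U$ to an orthogonal matrix afterwards. So $\gamma\ge c_k(BV)$ for all $V$. If $m\ge2$, take $k=\lfloor m/2\rfloor$ and let $p$ be a real maximizer in Lemma~\ref{lem:dual} for $c_k(0)$. Choose the columns of $V$ orthogonal to $B^\top p_1,\dots,B^\top p_k$. Then $[p]_{BV}=[p]_0$, which gives $\gamma\ge c_k(0)$. Since $c_0(0)=1$, we have $\gd\ge\Gd$ for every $m$.

For a randomized controller, draw $U$ from Haar measure. Given the seed and $Uq_1,\dots,Uq_{t-1}$, the matrix $U$ remains uniformly distributed among the orthogonal matrices with these values. Thus $Uq_t$ is uniform on the unit sphere of their orthogonal complement. So $V$ is uniform on $\mathcal V_k$, whatever $\xi$ is, and
\begin{align*}
\E P\preceq\gamma^2I,\qquad\text{where }P:=P_k(BV).
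\end{align*}
It remains to find one $V$ that serves all initial states. Let $Q=P_k(0)$. Then $0\preceq P\preceq Q$, and $Q-P$ has rank at most $k^2$, because $P$ results from minimization over $k^2$ scalars. The matrix $I-Q^{-1/2}PQ^{-1/2}$ is thus positive semi-definite with trace at most $k^2$. Its expectation dominates $I-\gamma^2Q^{-1}$. Hence the projection $\Pi$ onto the eigenvectors of $Q$ with eigenvalues at least $2\gamma^2$ has rank at most $2k^2$. Some $V$ then satisfies ${\rm tr}(\Pi P\Pi)\le2k^2\gamma^2$, and for this $V$,
\begin{align*}
\|P\|\le\|\Pi P\Pi\|+\|(I-\Pi)P(I-\Pi)\|\le2k^2\gamma^2+2\gamma^2\le4m^2\gamma^2 .
\end{align*}
This proves $\Gr\le2m\gr$.

\smallskip\noindent\textbf{Upper bounds.}
We may assume $\Gamma_\infty<\infty$. For $\gd$, use Theorem~\ref{thm:controller} with $s=1$, $V_1=I$ and $K=m\rho\Gamma_\infty$. By \eqref{eqn:basic}, $c_m(0)\le\rho^2\Gd^2$, and the bound follows.

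For $\gr$, put
\begin{align*}
\ell=\log_2 2m,\qquad\kappa=(m\rho\Gr)^{240},\qquad K=\kappa^{520\ell},\qquad T_j=2^{j-1}\lceil130000\,\ell^2\rceil .
\end{align*}
Let $s$ be the first index with $20T_s>m$, so that $s\le\ell$. For $j<s$, let $V_j$ be Gaussian with $k_j=20T_j$ columns, and let $V_s=I$. Since $k_1\le20T_1$,
\begin{align*}
\Theta\le\rho^{240T_1}\kappa^{130000\,\ell^2}\le\kappa^{2T_1}.
\end{align*}
For $j<s$ we have $k_{j+1}\le40T_j$. By Lemma~\ref{lem:random} and \eqref{eqn:basic}, except with probability $\kappa^{-3T_j}$,
\begin{align*}
\|V_j\|\le K\qquad\text{and}\qquad c_{k_{j+1}}(BV_j)\le c_{T_j}(BV_j)^{40}\le K .
\end{align*}
For $j=s$, condition \eqref{eqn:good} always holds. The total probability of failure is at most $2\kappa^{-3T_1}\le1/\Theta$. Theorem~\ref{thm:controller} gives $\gr\le\kappa^{2T_1}$, as required.
\end{pf*}

Note that the controller uses only $A$, $m$, $\rho$ and an upper bound on $\Gr$. It never has to compute the best input directions.

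\begin{pf*}{Proof of Theorem~\ref{thm:root}.}
(a) The input $-B^{-1}Ax$ shows that $\Gamma_\infty\le\rho^2$. Put
\begin{align*}
\kappa=(300n\rho/\delta)^{100},\qquad k=\left\lceil2000\left(hn+\mu+\sqrt{n\log\kappa}\right)\right\rceil .
\end{align*}
It suffices to prove $\log\gr\le C_\rho k$. Theorem~\ref{thm:main} gives $\log\gr\le\log\gd\le C_\rho n$, so we may assume $k\le n/2$. In particular $h\le1$.

Let $V\in\R^{n\times2k}$ be Gaussian. Apply Lemma~\ref{lem:hautus} with $e^{-h}A$ and $e^{-h}\delta$ in place of $A$ and $\delta$. If $(x_t,v_t)$ is a trajectory for $e^{-h}A$, then $(e^{ht}x_t,e^{h(t+1)}v_t)$ is one for $A$. Hence, except with probability $3\kappa^{-k}$,
\begin{align*}
\|V\|\le\kappa\qquad\text{and}\qquad c_n(BV)\le K:=e^{hn}\kappa^{224n/k}.
\end{align*}
Use Theorem~\ref{thm:controller} with $V_1=V$ and $V_2=I$. Here
\begin{align*}
3\Theta\le3\cdot\rho^{24k}\cdot e^{500hn}\cdot\kappa^{112000n/k}\le\kappa^k,
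\end{align*}
because each of the four factors is at most $\kappa^{k/4}$. So the hypothesis on the probability holds. Finally, $n\log\kappa\le k^2$ gives $\log\Theta\le C_\rho k$.

(b) Let $k=\mu(z,\delta)-1$. We may assume $k\ge1$, since $\gr\ge1$. There is a complex subspace of dimension $k+1$ on which $|(zI-A^\top)y|\le\delta|y|$. For any $V\in\mathcal V_k$, it contains a unit vector $y$ with $(BV)^\top y=0$. The sequence $p_t=z^{-t}y$, $0\le t\le k$, has $[p]_{BV}\le\sqrt k\,\delta+|z|^{-k}$. By Lemma~\ref{lem:dual}, $\Gr\ge\min\{|z|^k,1/\delta\}/n$. Now apply Theorem~\ref{thm:main}.

(c) With $k$ inputs and $k$ steps, $x_k-A^kx_0$ is confined to a subspace of dimension at most $k^2$. Hence $\Gr\ge\sigma_{k^2+1}(A^k)$. Weyl's inequality between products of eigenvalues and products of singular values gives
\begin{align*}
kH\le\sum_i\log^+\sigma_i(A^k)\le k^3\log\rho+n\log\Gr .
\end{align*}
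The choice $k=\lfloor\sqrt{H/(2\log\rho)}\rfloor$ yields $\log\Gr\ge kH/(2n)$. Since $H\le n\log\rho$, the first bound follows from Theorem~\ref{thm:main}. The second follows from $c_k(0)\ge\max\{1,\|A^k\|\}\ge e^{kH/n}$ with $k=\lfloor n/2\rfloor$.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:generic}.}
(a) Fix $z$ and suppose that $Z=zI-A$ has three singular values below $2\delta$. Take a basis matrix of the corresponding right singular subspace, and select three rows whose determinant has maximal modulus. After a change of basis these rows form the identity. By Cramer's rule, all other entries then have modulus at most one. Thus three columns of $Z$ each lie within $2\delta\sqrt n$ of the span of the other $n-3$.

Fix three indices, condition on the other columns and choose a unit vector $y$ orthogonal to them. The inner products of $y$ with the three columns are independent. Each has a real or imaginary part that is normal with standard deviation at least $\tau/2$. Summing over the choices of indices, the event has probability at most $n^3(4\delta\sqrt n/\tau)^3$.

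Take the union over a $\delta$-net of the disc $|z|\le2\rho$, with at most $(6\rho/\delta)^2$ points. For $\delta=\tau^3/(2304\rho^2n^6)$, the total probability is at most $1/n$. Outside this event, $\mu(z,\delta)\le2$ throughout the disc. If $\|A\|\le\rho$, then $\mu(z,\delta)=0$ outside the disc. Theorem~\ref{thm:root}(a) applies with $h=0$.

(b) Sufficiency follows from Theorem~\ref{thm:root}(b). If the condition fails, Theorem~\ref{thm:root}(a) gives $\limsup n^{-1}\log\gr\le C_\rho(2\epsilon+\sqrt\epsilon)$ for every $\epsilon>0$.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:normal}.}
The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:colour}.

For the lower bound, consider a disc $D=D(z,\theta)$ that contains $\nu\ge1$ eigenvalues, and put $h=|z|-1$. These eigenvalues have moduli between $1+h/2$ and $\min\{\rho,1+3h/2\}$. Therefore
\begin{align}
h\le2\rho,\qquad\log(1+h/2)\ge\frac h{2\rho},\qquad\frac{\nu h}{2\rho}\le H(z,\theta)\le\frac{3\nu h}2 .
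\label{eqn:disc}
\end{align}
Let $\Lambda_D$ be the minimum that appears in the definition of $\Lambda$, and let $k=\lfloor\Lambda_D/(6h)\rfloor$. Then $k\le\nu/4$. If $k=0$, then $\Lambda_D\le12\rho$ and there is nothing to prove. Otherwise put $q=\lfloor(\nu-1)/k\rfloor\ge\nu/(2k)$. By \eqref{eqn:disc},
\begin{align*}
q\log(1/\theta)\ge\frac{2H(z,\theta)\log(1/\theta)}{\Lambda_D}\ge2\Lambda_D,\qquad\qquad k\log(1+h/2)\ge\frac{\Lambda_D}{24\rho}.
\end{align*}

Let $V\in\mathcal V_k$. Since $kq<\nu$, the spectral subspace of $A^\top$ belonging to $D$ contains a unit vector $y$ with $(BV)^\top(A^\top)^jy=0$ for $0\le j<q$. Put $p_t=(A^\top)^{-t}y$ for $0\le t\le k$, with the inverse taken on that subspace. The function $\lambda^{-t}$ is bounded by one on $|\lambda-z|\le h$. By Cauchy's estimates, it differs on $D$ from its Taylor polynomial of degree $q-1$ by at most $2\theta^q$. Normality then gives $|(BV)^\top p_t|\le2\rho\theta^q$. Hence
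\begin{align*}
[p]_{BV}\le(1+h/2)^{-k}+2\rho\sqrt k\,\theta^q\le3\rho\sqrt n\,e^{-\Lambda_D/(24\rho)} .
\end{align*}
Apply Lemma~\ref{lem:dual} and Theorem~\ref{thm:main}, and take the supremum over $D$.
\end{pf*}

\section{Example}

Let $\mathcal B$ consist of all $n\times n$ matrices with singular values in $[1,2]$, and let $n\to\infty$. Each of the following plants has bounded gain when $B$ is known.

\begin{center}
\begin{tabular}{lll}
$A$&$\log\gr$&$\log\gd$\\\hline
$2I$&$\Theta(n)$&$\Theta(n)$\\
twice a cyclic shift&$\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$&$\Theta(n)$\\
$a\Delta/\sqrt n$, with $\Delta$ Gaussian and $a>1$ fixed&$\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$&$\Theta(n)$\\
${\rm diag}\big(2,(1+n^{\alpha-1})I_{n-1}\big)$, with $0<\alpha<1$ fixed&$n^{\alpha+o(1)}$&$\Theta(n)$
\end{tabular}
\end{center}

The last column follows from Theorem~\ref{thm:main}. The first two rows follow from Theorem~\ref{thm:root}, where the cyclic shift has $\mu(z,1/n)\le1$. These two matrices have the same singular values and the same entropy, so neither quantity determines the gain.

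The third row holds with probability tending to one. Indeed, with such probability $\|A\|\le3a$ and $H$ is of order $n$. The latter is a consequence of the circular law, which states that the empirical eigenvalue distribution tends to the uniform one on the disc of radius $a$ \cite{taovu}. Theorem~\ref{thm:root}(c) and Corollary~\ref{cor:generic}(a) then apply. The exponential lower bound of \cite{chenhazan} uses this ensemble with $a^2=40$, with $A$ unknown and $B=I$ known. For these plants it is thus far more costly not to know $A$ than not to know $B$.

The fourth row follows from Theorem~\ref{thm:normal}, since $\Lambda$ is of order $n^\alpha$. Stabilization requires $n-1$ independent input directions. Probing them all before regulating would let the first mode grow by a factor of order $2^n$. The controller \eqref{eqn:law} avoids this by regulating while it learns.

\section{Conclusions and Future Work}

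For a known $A$-matrix and a bounded invariant set of $B$-matrices, the optimal gain of dual control is governed by a family of actuator selection problems. In the fully actuated case, randomization removes the exponential dependence on dimension unless an unstable mode is nearly repeated many times. Three questions remain open. Is there an equally explicit quantity that determines $\gr$ up to a fixed power? Can the factor $\sqrt{\log n}$ be removed for Gaussian matrices? What replaces $\Gr$ when the set is not invariant, or when $A$ is partly unknown?

\section{Appendix}

\begin{lem}
{\it Let $T\le\infty$, $c_T(G)\le K$ and $\|G'-G\|\le1/(4K^3)$. Apply the optimal feedback for $(A,G)$ with horizon $T$ to the system $x_{t+1}=Ax_t+G'v_t+e_t$. Then $|(x,v)|\le4K^3(|x_0|+|e|)$. In particular, $c_T(G')\le4K^3$.}
\label{lem:lq}
\end{lem}

\begin{pf}
Let $Q_t=P_{T-t}(G)$. For $T=\infty$, use the limit of the Riccati iteration, which exists and is a fixed point. Put $y_t=|x_t|_{Q_t}$. For $t<T$, the Riccati equation gives
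\begin{align*}
y_t^2=|x_t|^2+|v_t|^2+|Ax_t+Gv_t|^2_{Q_{t+1}} .
\end{align*}
Since $|x_t|\ge y_t/K$ and $|v_t|\le y_t$,
\begin{align*}
y_{t+1}\le\Big(1-\frac1{2K^2}\Big)y_t+K\|G'-G\|y_t+K|e_t|\le\Big(1-\frac1{4K^2}\Big)y_t+K|e_t| .
\end{align*}
Also $y_0\le K|x_0|$. Young's convolution inequality gives $|(x,v)|\le|y|\le4K^3(|x_0|+|e|)$.
\end{pf}

Theorem~\ref{thm:controller} needs a failure probability small enough to pay for a restart. The next lemma provides this.

\begin{lem}
{\it Let $1\le T\le m/20$ and $\|B\|\le\rho$. Suppose that $c_T(BU)\le\Gamma$ for some $U\in\mathcal V_T$, and let $\kappa\ge m^2\rho\Gamma$. If $V\in\R^{m\times20T}$ is Gaussian, then with probability at least $1-\kappa^{-3T}$,
\begin{align*}
\|V\|\le\kappa\qquad\text{and}\qquad c_T(BV)\le\kappa^{13\log_2 2T}.
\end{align*}}
\label{lem:random}
\end{lem}

\begin{pf}
Put $J=\lceil\log_2T\rceil+2$ and $\eta=\kappa^{-4J-1}$. Note that $4J+1\le13\log_2 2T$. Let $\mathcal Y$ be the set of matrices $Y=B^\top[p_1\cdots p_T]$, where $p$ is real and supported in $\{0,\dots,T\}$, with $|p|=1$ and $[p]_0\le\eta$. By Lemma~\ref{lem:dual}, $c_T(BV)>1/\eta$ implies that $|V^\top Y|\le\eta$ for some $Y\in\mathcal Y$.

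The last part of Lemma~\ref{lem:dual}, applied with $G=BU$ to $p$ and to $p-p'$, shows that all $Y,Y'\in\mathcal Y$ satisfy
\begin{align}
1\le2T\Gamma(\eta+|U^\top Y|),\qquad\qquad|Y-Y'|\le2T\rho\Gamma\left(2\eta+|U^\top(Y-Y')|\right).
\label{eqn:encode}
\end{align}
The first inequality gives $\sigma_1(Y)>1/\kappa$, and clearly $\sigma_1(Y)\le\rho\le\kappa$. The second shows that $Y$ is nearly determined by the $T\times T$ matrix $U^\top Y$.

\smallskip\noindent\textbf{Step 1 (Choice of resolution).}
For the non-zero singular values of $Y$, let $a_l=\lceil\log_\kappa\sigma_l(Y)\rceil$, and define
\begin{align*}
F_Y(i)=\sum_l\max\{0,a_l+i\}.
\end{align*}
Then $F_Y(1)\ge1$ and $F_Y(4J+1)\le T(4J+2)\le4^J$. So $F_Y(i+4)\le4F_Y(i)$ for at least one of the $J$ numbers $i=1,5,\dots,4J-3$. Consequently $\mathcal Y$ is the union, over these $i$ and over integers $f\ge1$, of the sets
\begin{align*}
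\mathcal Y_{i,f}=\{Y\in\mathcal Y:F_Y(i)=f,\;F_Y(i+4)\le4f\}.
\end{align*}

\noindent\textbf{Step 2 (Covering).}
For $Y\in\mathcal Y_{i,f}$, a singular value decomposition of $Y$ gives
\begin{align*}
U^\top Y=\sum_l\kappa^{a_l}y_lb_l^\top
\end{align*}
with $y_l$ and $b_l$ in the unit ball of $\R^T$. Put $n_l=\max\{0,a_l+i+4\}$. Drop the terms with $n_l=0$. In the other terms, round $y_l$ and $b_l$ to a fixed $\kappa^{-n_l}$-net of the ball. Each term changes by at most $2\kappa^{-i-4}$.

Call the list of positive $n_l$ together with the rounded vectors the \emph{code} of $Y$. There are at most $2^{4f}$ lists of positive integers with sum at most $4f$. The number of codes is therefore at most
\begin{align*}
2^{4f}(3\kappa)^{8Tf}\le\kappa^{16Tf}.
\end{align*}
If $Y$ and $Y'$ share a code, then $|U^\top(Y-Y')|\le4T\kappa^{-i-4}$. Since $\eta\le\kappa^{-i-4}$, \eqref{eqn:encode} gives
\begin{align*}
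|Y-Y'|\le12T^2\rho\Gamma\kappa^{-i-4}\le\kappa^{-i-3}.
\end{align*}

\noindent\textbf{Step 3 (Union bound).}
Fix one representative $Y'\in\mathcal Y_{i,f}$ for each code that occurs. If $\|V\|\le\kappa$ and $|V^\top Y|\le\eta$, then the representative of $Y$ satisfies $|V^\top Y'|\le\kappa^{-i-1}$. Each singular value exceeds $\kappa^{a_l-1}$ for its own exponent $a_l$, so by \eqref{eqn:gauss} this event has probability at most $\kappa^{-20TF_{Y'}(i)}=\kappa^{-20Tf}$. The total probability of failure is at most
\begin{align*}
\kappa^{-m}+J\sum_{f\ge1}\kappa^{-4Tf}\le(2J+1)\kappa^{-4T}\le\kappa^{-3T}.
\end{align*}
\end{pf}

\begin{lem}
{\it Let $B\in\R^{n\times n}$ satisfy $I\preceq BB^\top\preceq\rho^2I$, and suppose that $\mu(z,\delta)\le\mu$ for all $|z|\ge1$. Let $\kappa\ge100n\rho/\delta$ and $12\mu+12\le k\le n/2$. If $V\in\R^{n\times2k}$ is Gaussian, then with probability at least $1-3\kappa^{-k}$,
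\begin{align*}
\|V\|\le\kappa\qquad\text{and}\qquad c_\infty(BV)\le\kappa^{224n/k}.
\end{align*}}
\label{lem:hautus}
\end{lem}

\begin{pf}
Split $V=[V'\;V'']$ into two halves, and put $G=BV'$ and $\theta=\kappa^{-5}$.

\smallskip\noindent\textbf{Step 1 (A Hautus condition).}
We show that the probability that $\|V\|\le\kappa$ while the condition
\begin{align}
|(zI-A^\top)y|^2+|G^\top y|^2\ge\theta^2|y|^2\qquad\text{for all }|z|\ge1,\ y\in\mathbb C^n
\label{eqn:hautus}
\end{align}
fails is at most $\kappa^{-k}$.

Consider the unit vectors $y$ with $|(zI-A^\top)y|<\theta$ for some $|z|\ge1$. Necessarily $|z|\le2\rho$. Round $z$ to a $\theta$-net of the annulus $1\le|z|\le2\rho$. Then $y$ lies within $2\theta/\delta$ of the unit ball of a complex subspace of dimension at most $\mu$, determined by the net point. Taking $\theta$-nets of these balls, we split the vectors $y$ into at most $(\kappa/\theta)^{2\mu+2}\le\kappa^k$ classes of diameter at most $6\theta/\delta$.

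Fix a representative $y'$ of each class. If $\|V\|\le\kappa$ and \eqref{eqn:hautus} fails, then some representative has $|G^\top y'|\le\kappa^2\theta$. The real or imaginary part of $B^\top y'$ has norm at least $1/2$. By \eqref{eqn:gauss}, each of these events has probability at most $(2\kappa^{-3})^k\le\kappa^{-2k}$. A union bound proves the assertion. From now on, fix a $V'$ that satisfies \eqref{eqn:hautus}.

\smallskip\noindent\textbf{Step 2 (Two estimates).}
Every finitely supported complex sequence $q$ satisfies
\begin{align}
\theta|Sq|&\le[q]_G+|q_0|,\label{eqn:first}\\
|q|&\le\kappa^6\left(|q-zSq|+[q]_G\right)\qquad\text{for all }z\in\mathbb C.\label{eqn:second}
\end{align}
For \eqref{eqn:first}, let $\hat q(\zeta)=\sum_{t\ge0}q_{t+1}\zeta^t$. The generating function of $q-A^\top Sq$ is $q_0+(\zeta I-A^\top)\hat q(\zeta)$. Apply \eqref{eqn:hautus} on the unit circle and use Parseval's identity.

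If $|z|\le1-\theta/2$, then \eqref{eqn:second} follows from $|Sq|\le|q|$. Otherwise \eqref{eqn:hautus} holds at $z$ with $\theta/2$ in place of $\theta$. This gives $\theta|Sq|/2\le|q-zSq|+[q]_G$, and it remains to use $|q|\le[q]_G+\rho|Sq|$.

For $|z|\le\rho$ we also have $[q-zSq]_G\le\kappa[q]_G$. Iterating \eqref{eqn:second} therefore yields
\begin{align}
|q|\le\kappa^{7r}\Big(\Big|\prod_{j=1}^r(I-z_jS)q\Big|+[q]_G\Big)\qquad\text{whenever }|z_1|,\dots,|z_r|\le\rho .
\label{eqn:iterate}
\end{align}

\noindent\textbf{Step 3 (Large rank).}
Put $r=\lceil6n/k\rceil$ and $\eta=\kappa^{-32r}$. Let $\mathcal P$ be the set of finitely supported real $p$ with $|p|=1$ and $[p]_G\le\eta$. We show that every $p\in\mathcal P$ satisfies $\sigma:=\sigma_r(Sp)\ge\kappa^{-9r}$, where singular values beyond the rank are zero.

There is an orthogonal projection $\Pi$ of rank less than $r$ with $|(I-\Pi)Sp|\le\sqrt n\,\sigma$. The matrix $A_1=A^\top\Pi$ has rank less than $r$. It is therefore annihilated by a polynomial $\prod_{j=1}^r(\lambda-z_j)=\sum_j\pi_j\lambda^j$ with all $|z_j|\le\rho$. Hence
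\begin{align*}
\prod_{j=1}^r(I-z_jS)p=\sum_{j=0}^r\pi_jS^{r-j}\left(p-A_1^jS^jp\right).
\end{align*}
By telescoping, $|p-A_1^jS^jp|\le\rho^j|p-A_1Sp|\le\rho^j(\eta+\rho\sqrt n\,\sigma)$. Moreover $\sum_j|\pi_j|\rho^j\le(2\rho)^r\le\kappa^r$. Now \eqref{eqn:iterate} gives $1\le\kappa^{8r}(2\eta+\rho\sqrt n\,\sigma)$, so $\sigma\ge\kappa^{-9r}$. Since $BB^\top\succeq I$, also $\sigma_r(B^\top Sp)\ge\kappa^{-9r}$.

\smallskip\noindent\textbf{Step 4 (Union bound).}
Split $\mathcal P$ into at most $(3/\eta)^n$ classes by rounding $p_0$ to an $\eta$-net. By \eqref{eqn:first}, members of one class satisfy $|S(p-p')|\le4\eta/\theta$. Suppose that $\|V\|\le\kappa$ and $c_\infty(BV)>1/\eta$. By Lemma~\ref{lem:dual}, some $p\in\mathcal P$ has $|(BV'')^\top Sp|\le\eta$. A fixed representative $p'$ of its class then has $|(BV'')^\top Sp'|\le\kappa^7\eta$. By Step~3 and \eqref{eqn:gauss}, this has probability at most
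\begin{align*}
(\kappa^{7+9r}\eta)^{rk}\le\eta^{rk/2}\le\eta^{3n}
\end{align*}
for each class. The union has probability at most $\eta^n\le\kappa^{-k}$. Adding the exceptional probabilities from Step~1 and \eqref{eqn:gauss}, and noting that $32r\le224n/k$, completes the proof.
\end{pf}

\begin{lem}
{\it Under the assumptions of Theorem~\ref{thm:normal}, $\log\Gr\le C_\rho(1+\Lambda)\log2n$.}
\label{lem:colour}
\end{lem}

\begin{pf}
Put $L=1+\Lambda$ and $L'=L\log_2 2n$. Since $\Gamma_\infty\le\rho^2$ and $c_1\le\rho^2$, it suffices to consider $2\le k\le n$. By \eqref{eqn:disc} and the definition of $\Lambda$, the number of eigenvalues in $D(z,\theta)$ satisfies
\begin{align}
\nu(z,\theta)\le\frac{2\rho}{|z|-1}\Big(L+\frac{L^2}{\log(1/\theta)}\Big).
\label{eqn:count}
\end{align}
Let $h_i=|\lambda_i|-1$ and $h_0=\alpha L/k$, where $\alpha\ge1$ will depend only on $\rho$. Call $i$ \emph{fast} if $h_i\ge h_0$. For fast $i\ne j$, define
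\begin{align*}
g_{ij}=\log\left|\frac{1-\bar\lambda_j\lambda_i}{\lambda_i-\lambda_j}\right|=\frac12\log\Big(1+\frac{(|\lambda_i|^2-1)(|\lambda_j|^2-1)}{|\lambda_i-\lambda_j|^2}\Big)\in(0,\infty].
\end{align*}

\noindent\textbf{Step 1 (Total interaction).}
We claim that for each fast $i$,
\begin{align}
\sum_{j\ne i,\ j\text{ fast}}\min\{g_{ij},L'\}\le C_\rho LL'/h_0 .
\label{eqn:sum}
\end{align}
For $\lambda_j\in D(\lambda_i,1/2)$ we have $g_{ij}\le C_\rho+\log(h_i/|\lambda_i-\lambda_j|)$. By \eqref{eqn:count}, these terms contribute at most
\begin{align*}
C_\rho\nu(\lambda_i,1/2)+\int_{\log2}^{L'}\nu(\lambda_i,e^{-t})\,dt\le\frac{C_\rho}{h_0}\left(L^2+LL'+L^2\log2L'\right).
\end{align*}
This has the required size, because $\Lambda\le n\log\rho$.

For the other terms, consider the annuli $h\le|\lambda|-1<2h$ with $h=h_0,2h_0,4h_0,\dots$ and $h\le\rho$. Cut each into $\lceil2\pi/h\rceil$ equal sectors. A sector is covered by $C_\rho$ discs $D(z,1/2)$ centred in it, so it contains at most $C_\rho L^2/h$ eigenvalues.

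Suppose that $\lambda_j\notin D(\lambda_i,1/2)$ lies $l$ sectors away from the direction of $\lambda_i$. The distance $|\lambda_i-\lambda_j|$ is then at least each of $h_i/2$, $h_j/3$ and $(l-1)h/C_\rho$. Hence
\begin{align*}
g_{ij}\le\frac{C_\rho h_ih}{(h_i+(l+1)h)^2},\qquad\text{while}\qquad\sum_{l\ge0}\frac{h_ih}{(h_i+(l+1)h)^2}\le1 .
\end{align*}
The annulus thus contributes at most $C_\rho L^2/h$. Summation over the annuli proves \eqref{eqn:sum}.

\smallskip\noindent\textbf{Step 2 (Assigning modes to inputs).}
Choose $\alpha$ so large that the right side of \eqref{eqn:sum} is less than $kL'/3\le\lfloor k/2\rfloor L'$. Following the partition argument of Lov\'asz \cite{lovasz}, colour the fast indices with $\lfloor k/2\rfloor$ colours so as to minimize the sum of $\min\{g_{ij},L'\}$ over pairs of equal colour. Write $j\sim i$ if $j\ne i$ has the colour of $i$.

Recolouring $i$ cannot decrease the sum, so $\sum_{j\sim i}\min\{g_{ij},L'\}$ is at most its average over the colours, which is less than $L'$. No term is then truncated, and $\sum_{j\sim i}g_{ij}<L'$.

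Take an orthonormal eigenbasis of $A$. Let $G_c$ have one column for each colour, equal to the sum of the eigenvectors of that colour.

\smallskip\noindent\textbf{Step 3 (Interpolation).}
Start the system $(A,G_c)$ at a fast eigenvector with index $i$. Use only the input of its colour, and define it through a Blaschke product:
\begin{align*}
\hat v(z)=\sum_{t\ge0}v_tz^{-t}=-\lambda_i\frac{b_i(z)}{b_i(\lambda_i)},\qquad\qquad b_i(z)=\prod_{j\sim i}\frac{z-\lambda_j}{1-\bar\lambda_jz}.
\end{align*}
This function is analytic for $|z|\ge1$, including infinity, and is bounded by $\rho e^{L'}$ on the unit circle. Mode $i$ has the transform $(z+\hat v(z))/(z-\lambda_i)$. A mode $j\sim i$ has the transform $\hat v(z)/(z-\lambda_j)$, and all other modes stay at zero. In each fraction the unstable pole cancels. Since $1/h_0\le n$, Parseval's identity bounds the norm of each mode by $2\rho ne^{L'}$.

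From an eigenvector that is not fast, use zero input. Then $|x_t|\le e^{\alpha L}$ for $t\le k$.

Superposing and taking real parts gives $\log c_k(G)\le C_\rho L'$ for the real matrix $G=[{\rm Re}\,G_c\;\;{\rm Im}\,G_c]$. This matrix has at most $k$ columns, and $\|G\|\le\sqrt n$. For any $B\in\mathcal B$, write $B^{-1}G=VR$ with $V\in\mathcal V_k$ and $\|R\|\le\sqrt n$. By \eqref{eqn:basic}, $c_k(BV)\le\sqrt n\,c_k(G)$, which proves the lemma.
\end{pf}

\begin{thebibliography}{99}
\bibitem{feldbaum} A. A. Feldbaum, ``Dual control theory I,'' {\it Automation and Remote Control}, vol.~21, 1960.
\bibitem{cusumano} S. J. Cusumano and K. Poolla, ``Nonlinear feedback vs.\ linear feedback for robust stabilization,'' in {\it Proc.\ IEEE Conference on Decision and Control}, 1988.
\bibitem{vinnicombe} G. Vinnicombe, ``Examples and counterexamples in finite $L_2$-gain adaptive control,'' in {\it Proc.\ MTNS}, 2004.
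\bibitem{rantzer21} A. Rantzer, ``Minimax adaptive control for a finite set of linear systems,'' in {\it Learning for Dynamics and Control}, 2021.
\bibitem{rantzer25} A. Rantzer, ``On minimax optimal dual control for fully actuated systems,'' arXiv:2511.22753, 2025.
\bibitem{rantzer26} A. Rantzer, ``Minimax optimal dual control --- The single input case,'' arXiv:2604.18550, 2026.
\bibitem{ghai} X. Chen, U. Ghai, E. Hazan and A. Megretski, ``Robust online control with model misspecification,'' arXiv:2107.07732, 2021.
\bibitem{chenhazan} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in {\it Conference on Learning Theory}, 2021.
\bibitem{hu} Y. Hu, A. Wierman and G. Qu, ``On the sample complexity of stabilizing LTI systems on a single trajectory,'' in {\it Advances in Neural Information Processing Systems}, 2022.
\bibitem{rudelson} M. Rudelson and R. Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' {\it Advances in Mathematics}, vol.~218, 2008.
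\bibitem{pasqualetti} F. Pasqualetti, S. Zampieri and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' {\it IEEE Trans.\ Control of Network Systems}, vol.~1, 2014.
\bibitem{ranmilo} Y. Ran-Milo, A. Assos and E. Hazan, ``A memory efficient unified algorithm for online learning of linear dynamical systems,'' arXiv:2607.02050, 2026.
\bibitem{peng} R. Peng and S. Vempala, ``Solving sparse linear systems faster than matrix multiplication,'' in {\it Proc.\ ACM--SIAM Symposium on Discrete Algorithms}, 2021.
\bibitem{krylov} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao, ``Does block size matter in randomized block Krylov low-rank approximation?'' arXiv:2508.06486, 2025.
\bibitem{taovu} T. Tao and V. Vu, ``Random matrices: Universality of ESDs and the circular law,'' with an appendix by M. Krishnapur, {\it Annals of Probability}, vol.~38, 2010.
\bibitem{lovasz} L. Lov\'asz, ``On decomposition of graphs,'' {\it Studia Sci.\ Math.\ Hungar.}, vol.~1, 1966.
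\end{thebibliography}

\end{document}
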